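\documentclass[preprint,1p,times,sort&compress]{elsarticle}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ER}{\exists\mathbb{R}}
\journal{}

\begin{document}
\begin{frontmatter}
\title{Universality and complexity of the matrix equation $X-\sum\limits_{i=1}^{m}A_i^*X^{p_i}A_i=Q$ with an exponent greater than one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The positive definite solutions of $X-\sum_{i=1}^{m}A_i^*X^{p_i}A_i=Q$ are studied when some exponent exceeds one. For every real $p>1$, every real projective algebraic set is shown to be isomorphic to the set of all positive definite solutions of an equation $X-A^*X^{p}A=I$, with $A$ real and singular. For every rational $p>1$, deciding whether $X-A^*X^{p}A=I$ has a positive definite solution is complete for the existential theory of the reals, and hence NP-hard. Both results also hold for $X+A^*X^{-p}A=I$, and for the corresponding equations with two nonsingular coefficients and a general $Q>0$. For fixed positive rational exponents this gives a dichotomy, since solvability is decidable in polynomial time when $\max p_i\le 1$. Consequences for perturbation and residual bounds are derived.
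\end{abstract}
\end{frontmatter}

\section{Introduction}

This paper concerns the nonlinear matrix equation
\begin{equation}\label{main}
X-\sum_{i=1}^{m}A_i^*X^{p_i}A_i=Q,
\end{equation}
with complex $n\times n$ coefficients $A_i$, exponents $p_i>0$ and a positive definite right-hand side $Q$. A solution is always required to be Hermitian positive definite. We ask when a solution exists, and what the set of solutions can look like.

Both questions are settled for $0<p_i<1$. Duan, Liao and Tang \cite{DLT} proved that there is exactly one solution; see also Lim \cite{Lim}. Its sensitivity was analysed by Jia and Gao \cite{JG} for $m=1$ and by Li \cite{Li} for general $m$. For the related equation $X+A^*X^{-1}A=Q$, Engwerda, Ran and Rijkeboer \cite{ERR} found a solvability criterion in terms of the data and showed that a solvable equation has a maximal solution. Monotone iteration extends much of the theory to operator monotone nonlinearities \cite{ER,RR}.

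Much less is known for exponents greater than one. Li \cite[Section 3]{Li} characterized the solvability of Eq.~(\ref{main}), for arbitrary $p_i>0$, by the existence of certain factorizations of the $A_i$. For $X+A^*X^{-2}A=I$ and its generalizations there are similar characterizations, together with many necessary conditions and many sufficient ones \cite{IE,Zh,Guo,Has,DL,PBH}. The factorizations contain the unknown solution, so they do not provide a test. We know of no earlier result on the complexity of the existence problem for these equations, or on the possible topology of their solution sets in general.

We show that, unless $\mathrm{P}=\mathrm{NP}$, there is no polynomial-time test, and that the solution sets are as complicated as arbitrary real projective algebraic sets. The two families above are treated together in the form
\begin{equation}\label{signed}
X-\sigma\sum_{i=1}^{m}A_i^*X^{\sigma p}A_i=Q,\qquad \sigma\in\{1,-1\},\quad p>1 .
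\end{equation}
Two small classes of these equations already suffice:
\begin{itemize}
\item[(I)] $m=1$ and $Q=I$, that is, $X-A^*X^pA=I$ or $X+A^*X^{-p}A=I$;
\item[(II)] $m=2$, with $A_1$ and $A_2$ nonsingular and $Q>0$.
\end{itemize}
For each $\sigma$, each real $p>1$ and each of the two classes, every real projective algebraic set occurs as a full solution set (Theorem \ref{univ}). For rational $p>1$, solvability in each class is $\ER$-complete (Theorem \ref{hard}). Here $\ER$ is the class of problems that reduce in polynomial time to the real solvability of a system of integer polynomial equations; it contains NP \cite{SS}. This determines the complexity of Eq.~(\ref{main}) for every fixed choice of positive rational exponents (Theorem \ref{dich}).

The coefficient constructed in class (I) is singular. For a single nonsingular coefficient, solvability is a convex feasibility problem and there is an extremal solution (Theorem \ref{nonsing}). Our hardness results concern exact solvability. The other two sign combinations, $X-A^*X^{-p}A=Q$ and $X+A^*X^pA=Q$, are not treated.

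Universality theorems of this kind originate with Mn\"ev \cite{Mn}, and $\ER$-completeness is known for other matrix problems, for example \cite{TVX}. The particular difficulty here is that a single congruence $A^*(\cdot)A$ cannot copy one diagonal block into another without creating off-diagonal blocks. We cancel those blocks by using the failure of operator monotonicity of $t^p$, and then prove that they vanish in every solution.

Section 2 collects lemmas and fixes some constants. Section 3 records the two cases in which monotone iteration decides solvability. Sections 4 and 5 construct equations, with one term and with two nonsingular terms, whose solutions are parametrized by orthogonal projections. Section 6 proves the universality and complexity theorems. Section 7 deals with perturbation bounds and backward error, and Section 8 gives two examples.

The spectral norm is written $\|\cdot\|$, the Kronecker product $\otimes$ and the direct sum $\oplus$. The symbols $\le$ and $<$ between Hermitian matrices refer to the L\"owner order. The standard basis vectors are $e_i$, and $E=e_1e_1^T$ is of order two. Divided differences of $f$ are written $f[s,t]$ and $f[s,t,u]$. A projection is a matrix with $P=P^*=P^2$.

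\section{Preliminaries}

Fix $\sigma\in\{1,-1\}$ and $p>1$, and put
$$J=\{t\in\mathbb{R}:\sigma t>0\},\qquad f(t)=|t|^{\sigma p}\quad(t\in J).$$
A Hermitian matrix is called \emph{admissible} if its spectrum lies in $J$. Replacing $X,Q$ by $\sigma X,\sigma Q$ turns Eq.~(\ref{signed}) into
\begin{equation}\label{uni}
X=Q+\sum_{i=1}^m A_i^*f(X)A_i ,
\end{equation}
where $Q$ is admissible and solutions are required to be admissible. For both signs, $f$, $f'$ and $f''$ are positive on $J$. Since $p>1$, for every fixed $t_0\in J$ we have
\begin{equation}\label{growth}
\frac{f(t)}{1+|t|}\to\infty,\qquad \frac{f[t_0,t]^2}{f'(t)}\to\infty\qquad\text{as } t\uparrow\sup J .
\end{equation}
The inverse function is $f^{-1}(s)=\sigma s^{\sigma/p}$, so the usual integral formulas for fractional powers give the first lemma.

\begin{lemma}\label{LH}
\cite[Chapter V]{Bh}. Let $d\varrho(s)=\pi^{-1}\sin(\pi/p)\,s^{\sigma/p}\,ds$. For admissible $Z$ and $Z'$,
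$$Z'-Z=\int_0^\infty\left[(f(Z)+sI)^{-1}-(f(Z')+sI)^{-1}\right]d\varrho(s).$$
The function $f^{-1}$ is operator monotone and operator concave on $(0,\infty)$.
\end{lemma}

\begin{lemma}\label{block}
Let $K\subset J$ be a compact interval and $z\in K$. Let $X=\begin{pmatrix}X_1&B\\B^*&Z\end{pmatrix}$ be Hermitian with spectrum in $K$, and partition $F=f(X)$ in the same way. Then
$$F_{11}=f(X_1)+O(\|B\|^2),\qquad F_{12}=O(\|B\|),$$
and for every unit vector $x$,
$$F_{12}x=f[X_1,z]Bx+O\left(\|B\|^2+\|B\|\,\|(Z-zI)x\|\right).$$
The constants depend only on $f$ and $K$.
\end{lemma}

\begin{proof}
Use Cauchy's formula on a fixed contour around $K$ in the half-plane $\sigma\,\mathrm{Re}\,\zeta>0$. The spectrum of $D=X_1\oplus Z$ lies in $K$, and on the contour
$$(\zeta-X)^{-1}=(\zeta-D)^{-1}+(\zeta-D)^{-1}(X-D)(\zeta-D)^{-1}+O(\|B\|^2).$$
The middle term has zero diagonal blocks and upper right block $(\zeta-X_1)^{-1}B(\zeta-Z)^{-1}$. This gives the first two estimates. The third follows from $(\zeta-Z)^{-1}x=(\zeta-z)^{-1}x+O(\|(Z-zI)x\|)$ and Cauchy's formula for $f[t,z]$.
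\end{proof}

Given $q\in J$ and $r>0$, define for a Hermitian matrix $Y$ of any order
$$M(Y)=\begin{pmatrix}Y&rI\\ rI&qI\end{pmatrix}.$$
For scalar $y$, the matrix $M(y)$ is admissible exactly on the open interval $J_0=\{y\in J: qy>r^2\}$. On $J_0$ put $G(y)=f(M(y))$ and $\phi(y)=G_{11}(y)$. Diagonalizing $Y$ shows that $M(Y)$ is admissible if and only if the spectrum of $Y$ lies in $J_0$, and that $f(M(Y))$ then has the blocks $G_{ij}(Y)$.

The next lemma is a quantitative form of the equality case in the standard integral proof of the L\"owner--Heinz inequality.

\begin{lemma}\label{rigid}
For each $y\in J_0$ there is $\gamma(y)>0$ with the following property. Let $Z$ be admissible of any even order $2l$, with lower right $l\times l$ block $Z_{22}$, and suppose that $D=f(M(yI_l))-f(Z)\ge0$. Then
$$\tr(qI-Z_{22})\ge\gamma(y)\tr D .$$
In particular, if $Z_{22}=qI$, then $Z=M(yI_l)$.
\end{lemma}

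\begin{proof}
Let $N_s=(G(y)+sI)^{-1}\otimes I_l$. The resolvent identity gives
$$(f(Z)+sI)^{-1}-N_s=N_sDN_s+N_sD(f(Z)+sI)^{-1}DN_s\ge N_sDN_s .$$
Integrate by Lemma \ref{LH} and take the trace of the lower right block. We obtain
$$\tr(qI-Z_{22})\ge\tr\big((W\otimes I_l)D\big),\qquad W=\int_0^\infty u_su_s^T\,d\varrho(s),\quad u_s=(G(y)+sI)^{-1}e_2 .$$
The integral converges because $1/p<1$. If $u_s$ and $u_{s'}$ were parallel for some $s\ne s'$, then $e_2$ would be an eigenvector of $G(y)$, and hence of $M(y)$. This is false since $r>0$. Thus $W>0$, and we take $\gamma(y)=\lambda_{\min}(W)$.
\end{proof}

\begin{lemma}\label{const}
There are $q,z\in J$, $r>0$ and $\alpha<\beta$ in $J_0$ such that the quantities
$$\Gamma=G(\beta)-G(\alpha),\quad a=\Big(\frac{\beta-\alpha}{\Gamma_{11}}\Big)^{1/2},\quad b=\alpha-a^2\phi(\alpha),\quad c=r\begin{pmatrix}-\Gamma_{12}/\Gamma_{11}\\1\end{pmatrix},\quad d=f'(z)^{-1/2}$$
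have the following properties.
\begin{enumerate}
\item[(i)] $b\in J_0$. The function $g=b+a^2\phi$ is increasing on $J_0$. The only zeros of $g(y)-y$ are $\alpha$ and $\beta$, and both are simple.
\item[(ii)] $e_1^T\Gamma c=0$ and $\kappa:=c^T\Gamma c\neq0$.
\item[(iii)] $ad\,f[t_0,z]\ge2$, where $t_0=\lambda_{\min}(M(b))$.
\item[(iv)] If $p$ is rational, then $q,r^2,\alpha,\beta,z,f(z),a^2,d^2,\kappa$ are rational. With $\Delta_0=\diag(1,r)$, so are the entries of $\Delta_0^{-1}c$, $\Delta_0^{-1}M(\alpha)\Delta_0$ and $\Delta_0^{-1}G(\alpha)\Delta_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\lambda_1,\lambda_2$ be the eigenvalues of $M(y)$, and let $w_1,w_2$ be the squared first components of its unit eigenvectors. The Daleckii--Krein formulas \cite[Chapter V]{Bh} give
$$\phi'(y)=\sum_{i,j}f[\lambda_i,\lambda_j]w_iw_j>0,\qquad \phi''(y)=2\sum_{i,j,k}f[\lambda_i,\lambda_j,\lambda_k]w_iw_jw_k>0 .$$
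So $\Gamma_{11}>0$, and $g$ is increasing and strictly convex. It fixes $\alpha$ and $\beta$ by the definition of $a$ and $b$. It remains to arrange $b\in J_0$. For $\sigma=-1$ this is automatic, as $b<\alpha$ and $J_0=(-\infty,r^2/q)$. For $\sigma=1$, fix $q>0$ and $0<\alpha<\beta$. As $r\to0$,
\begin{equation}\label{blimit}
b\to\frac{\alpha\beta^p-\alpha^p\beta}{\beta^p-\alpha^p}>0 ,
\end{equation}
while $J_0=(r^2/q,\infty)$. Any small $r$ will do.

(ii) The first identity is immediate. By Lemma \ref{rigid} with $l=1$, neither $\Gamma\ge0$ nor $\Gamma\le0$ holds. Hence $\kappa=r^2\det\Gamma/\Gamma_{11}<0$.

(iii) By (\ref{growth}), this holds for all $z$ close enough to $\sup J$.

(iv) Let $n_0$ be the denominator of $p$. The set $\mathcal{D}=\{\sigma s^{n_0}:s\in\mathbb{Q},\ s>0\}$ is dense in $J$, and $f,f'$ are rational on it. The characteristic polynomial of $M(y)$ is $\chi_y(t)=(t-y)(t-q)-r^2$. The parameters can be recovered from $\chi_\alpha$ and $\chi_\beta$ as follows: $q$ is the root of $\chi_\alpha-\chi_\beta$, then $r^2=-\chi_\alpha(q)$, and $\alpha,\beta$ are the remaining roots of $\chi_\alpha+r^2$ and $\chi_\beta+r^2$. These formulas are rational in the coefficients and apply to any nearby pair of monic quadratics.

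The conditions $q\in J$, $r^2>0$, $\alpha<\beta$ and $\alpha,\beta,b\in J_0$ are open. We may therefore move the four eigenvalues of $M(\alpha)$ and $M(\beta)$ into $\mathcal{D}$, and afterwards choose $z\in\mathcal{D}$. Then $q,r^2,\alpha,\beta$ are rational. For $y=\alpha,\beta$, interpolation expresses $G(y)$ as a rational linear combination of $I$ and $M(y)$. So its diagonal entries are rational and its off-diagonal entries lie in $r\mathbb{Q}$. The assertions follow.
\end{proof}

These constants are fixed from now on. We also fix $\alpha_0<\beta_0$ in $J$, taken from $\mathcal{D}$ if $p$ is rational, and put
$$a_0=f[\alpha_0,\beta_0]^{-1/2},\quad b_0=\alpha_0-a_0^2f(\alpha_0),\quad g_0=b_0+a_0^2f,\quad \kappa_0=f(\beta_0)-f(\alpha_0).$$
The function $g_0$ is increasing, and its only fixed points are $\alpha_0,\beta_0$. Moreover $b_0\in J$; for $\sigma=1$ see (\ref{blimit}). Finally, let
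$$z_0=z-d^2f(z)=(1-\sigma/p)z\in J,\qquad \omega(t)=d^2\big(f(t)-f(z)\big)-(t-z).$$
We have $\omega(z)=\omega'(z)=0$ and $\omega''>0$. So $\omega\ge0$ on $J$, with equality only at $z$.

\section{Positive definite solutions in the monotone cases}

The two theorems of this section follow from the standard method of monotone iteration \cite{ER,RR,DLT}. No novelty is claimed for them. They mark the limits of the later results.

\begin{theorem}\label{tame}
Let $0<p_i\le1$ for all $i$, and put $\Phi(Z)=\sum_{i:\,p_i=1}A_i^*ZA_i$. Then Eq.~(\ref{main}) has at most one solution. It has one if and only if the linear equation $Z-\Phi(Z)=I$ is satisfied by exactly one Hermitian $Z$ and this $Z$ is positive definite.
\end{theorem}

\begin{proof}
If $X$ is a solution, then $\Phi(X)\le X-Q\le\theta X$ for some $\theta\in(0,1)$. Since $\Phi$ preserves order, its spectral radius is less than one. The linear equation therefore has the unique solution $\sum_{j\ge0}\Phi^j(I)>0$.

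Conversely, let $Z>0$ satisfy it. The map $\mathcal{F}(X)=Q+\sum_iA_i^*X^{p_i}A_i$ preserves order, and $\mathcal{F}(tZ)=tZ-tI+o(t)\le tZ$ for large $t$. The iterates of $tZ$ decrease and are bounded below by $Q$, so they converge to a solution.

Let $X,X'$ be solutions, and let $\theta$ be least with $X\le\theta X'$. If $\theta>1$, then $X-Q\le\theta(X'-Q)$. Hence $X\le\theta X'-(\theta-1)Q$, contrary to minimality. Thus $X\le X'$, and by symmetry $X=X'$.
\end{proof}

\begin{theorem}\label{nonsing}
Let $m=1$ and let $A=A_1$ be nonsingular. Then Eq.~(\ref{uni}) has a solution if and only if the convex set
$$\mathcal{W}=\{W>0:\ Q+A^*WA\le f^{-1}(W)\}$$
is nonempty. In that case Eq.~(\ref{uni}) has a largest solution.
\end{theorem}

\begin{proof}
By Lemma \ref{LH}, $\mathcal{W}$ is convex and $\Psi(W)=(A^*)^{-1}(f^{-1}(W)-Q)A^{-1}$ preserves order. We have $\mathcal{W}=\{W>0:W\le\Psi(W)\}$, and $X$ is a solution exactly when $f(X)$ is a fixed point of $\Psi$. Since $\|\Psi(tI)\|=o(t)$, the set $\mathcal{W}$ is bounded. Choose $t$ with $\Psi(tI)\le tI$ and $W\le tI$ for all $W\in\mathcal{W}$. If $\mathcal{W}$ is nonempty, the iterates of $tI$ decrease and stay above every element of $\mathcal{W}$. Their limit $W_+$ is the largest fixed point, and $f^{-1}(W_+)$ is the largest solution.
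\end{proof}

\section{Solutions of Eq.~(\ref{uni}) with one term}\label{s4}

Let $U$ be a unitary $k\times k$ matrix, $T$ a $k\times l$ matrix and $S$ a Hermitian $l\times l$ matrix, with $\|T\|\le1$ and $\|S\|\le1$. We construct an equation whose solution set is an affine copy of
$$\cP(U,T,S)=\{P:\ P\text{ is a projection},\ UP=PU,\ T^*PT=S\}.$$

The underlying space is $\cH_1\oplus\cH_2\oplus\cH_3$, where
$$\cH_1=\mathbb{C}^2\otimes\mathbb{C}^k,\qquad \cH_2=\mathbb{C}^2\otimes\mathbb{C}^l,\qquad \cH_3=\cH_2\oplus\cH_2 .$$
The first block will carry $P$, the second will receive $T^*PT-S$, and the third will force this difference to vanish. For $0<\eps\le1$ let
$$A=\begin{pmatrix}A_{11}&\eps A_{12}&0\\0&0&\eps A_{23}\\0&0&d\Sigma\end{pmatrix},$$
where
$$A_{11}=aE\otimes U,\qquad A_{12}=ce_1^T\otimes T,\qquad A_{23}=\begin{pmatrix}I&0\end{pmatrix},\qquad \Sigma=\begin{pmatrix}0&I\\I&0\end{pmatrix}.$$
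Put $M_0=M(\alpha I_l)$, and for a $k\times k$ projection $P$ define the admissible matrix
$$X(P)=M\big(\alpha I+(\beta-\alpha)P\big)\oplus M_0\oplus zI .$$
With $X_0=X(0)$, let
$$Q=X_0-A^*f(X_0)A-\big(0\oplus\eps^2\kappa E\otimes S\oplus0\big).$$
We have $f(X(P))-f(X_0)=(\Gamma\otimes P)\oplus0\oplus0$. Since $a^2\Gamma_{11}=\beta-\alpha$ and $e_1^T\Gamma c=0$, it follows that
\begin{equation}\label{res}
Q+A^*f(X(P))A-X(P)=(\beta-\alpha)E\otimes(U^*PU-P)\ \oplus\ \eps^2\kappa E\otimes(T^*PT-S)\ \oplus\ 0 .
\end{equation}

\begin{theorem}\label{one}
There is $\eps_0>0$, independent of $k,l,U,T,S$, such that for $0<\eps\le\eps_0$ the matrix $Q$ is admissible and the solutions of $X=Q+A^*f(X)A$ are exactly the matrices $X(P)$ with $P\in\cP(U,T,S)$.
\end{theorem}

\begin{proof}
All constants below, including those in $O(\cdot)$, are independent of $k,l,U,T,S,\eps$ and of the solution considered. We have
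$$Q=\big(M(bI_k)\oplus M_0\oplus z_0I\big)+O(\eps),\qquad Q_{11}=M(bI_k).$$
So for small $\eps$ the spectrum of $Q$ lies in a fixed compact subset of $J$. By (\ref{res}) and $\kappa\ne0$, it suffices to prove that every solution has the form $X(P)$ for some projection $P$.

Let $X$ be a solution, $F=f(X)$ and $\widehat F=F-f(X_0)$. Then $X\ge Q$ and
\begin{equation}\label{diff}
X-X_0=A^*\widehat FA-\big(0\oplus\eps^2\kappa E\otimes S\oplus0\big).
\end{equation}
The right-hand side annihilates $e_2\otimes\mathbb{C}^k\subset\cH_1$ and $e_2\otimes\mathbb{C}^l\subset\cH_2$. Hence $X_{11}=M(Y)$, $X_{22}=M(Y')$ and $X_{13}=e_1\otimes\Xi$ for some $Y,Y',\Xi$. In the whole space we also have
\begin{equation}\label{row}
(X-qI)(e_2\otimes x)=r\,e_1\otimes x\qquad(x\in\mathbb{C}^k).
\end{equation}
Let $F^\circ$ be the leading $k\times k$ block of $F$. Four of the blocks of (\ref{diff}) read
\begin{align}
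Y&=bI+a^2U^*F^\circ U,\label{b11}\\
X_{12}&=\eps A_{11}^*\widehat F_{11}A_{12},\label{b12}\\
X_{13}&=A_{11}^*(\eps F_{12}A_{23}+dF_{13}\Sigma),\label{b13}\\
X_{23}&=\eps A_{12}^*(\eps F_{12}A_{23}+dF_{13}\Sigma).\label{b23}
\end{align}
For $w\in\cH_2$ and $x=(w,\pm w)\in\cH_3$ we have $\Sigma x=\pm x$ and $A_{23}x=w$. Evaluating the quadratic form of (\ref{diff}) at $x$ gives
\begin{equation}\label{b33}
x^*\omega(X)x+\eps^2w^*\widehat F_{22}w\pm2\eps d\,\mathrm{Re}(w^*F_{23}x)=0 .
\end{equation}

\emph{Step 1: $\|F_{11}\|=O(1)$.} Let $y=\lambda_{\max}(Y)\in J$. Jensen's inequality gives $\|F^\circ\|\ge f(y)$, so by (\ref{b11})
$$y-b=a^2\|F^\circ\|\ge a^2f(y).$$
For $\sigma=1$ this bounds $y$ from above, and for $\sigma=-1$ we have $y<0$. In both cases $\|F^\circ\|=O(1)$. Because $f$ is bounded near $q$, there is $C$ with $f(t)\le C+C(t-q)^2f(t)$ on $J$. By (\ref{row}), for unit $x\in\mathbb{C}^k$,
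$$(e_2\otimes x)^*F(e_2\otimes x)\le C+Cr^2x^*F^\circ x=O(1).$$
Both diagonal blocks of the positive definite matrix $F_{11}$ are bounded, and therefore so is $F_{11}$.

\emph{Step 2: the spectrum of $X$ lies in a fixed compact interval $K\subset J$.} A lower bound comes from $X\ge Q$. Let $\lambda=\lambda_{\max}(X)$, with unit eigenvector $v=(v_1,v_2,v_3)$, and write $v_1=e_1\otimes v'+e_2\otimes v''$. Since $f(\lambda)vv^*\le F$,
\begin{equation}\label{Av}
f(\lambda)\|A^*v\|^2\le\|F^{1/2}A\|^2=\|X-Q\|=O(1+|\lambda|).
\end{equation}
By Step 1, the second block column of $F^{1/2}A$ has norm $O(\eps)$. Together with (\ref{diff}) and (\ref{Av}), this shows that
\begin{equation}\label{row2}
\text{the second block row of }X-X_0\text{ has norm }O\big(\eps(1+|\lambda|)^{1/2}\big).
\end{equation}
Fix $t_1\in J$ with $t_1>\lambda_{\max}(M(\alpha))$, and suppose that $\lambda\ge t_1$. Then $\lambda-\lambda_{\max}(M(\alpha))$, and hence also $\lambda-q$, is at least a fixed positive multiple of $1+|\lambda|$. We estimate the parts of $v$ in turn.
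\begin{itemize}
\item The second block of $Xv=\lambda v$ and (\ref{row2}) give $\|v_2\|=O(\eps)$.
\item The first block of $A^*v$ is $a\,e_1\otimes U^*v'$, so $a\|v'\|\le\|A^*v\|$.
\item By (\ref{row}), $(\lambda-q)v''=rv'$, so $\|v''\|=O(\|A^*v\|)$.
\item The third block of $A^*v$ is $\eps A_{23}^*v_2+d\Sigma v_3$, so $d\|v_3\|\le\|A^*v\|+\eps$.
\end{itemize}
By (\ref{Av}),
$$1=\|v\|\le C\eps+C\left(\frac{1+|\lambda|}{f(\lambda)}\right)^{1/2}$$
with a fixed $C$. When $C\eps\le1/2$, (\ref{growth}) bounds $\lambda$ by a fixed element of $J$. This proves the claim. We enlarge $K$ so that $z\in K$.

\emph{Step 3: the off-diagonal blocks are small.} Now $\|F\|=O(1)$, and (\ref{row2}) gives $X_{12}=O(\eps)$. On $K$, the function $\omega(t)$ dominates a positive multiple of $(t-z)^2$. The vectors $(w,w)$ and $(w,-w)$ form orthogonal subspaces that span $\cH_3$. So (\ref{b33}) yields
\begin{equation}\label{near}
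\|(X-zI)x\|=O(\eps^{1/2})\qquad\text{for every unit }x\in\cH_3 .
\end{equation}
In particular $\delta:=\|(X_{12}\ \ X_{13})\|=O(\eps^{1/2})$.

\emph{Step 4: $\delta=0$.} Apply Lemma \ref{block} to the splitting $\cH_1\oplus(\cH_2\oplus\cH_3)$ and use (\ref{near}). This gives
\begin{equation}\label{exp}
F_{11}=f(M(Y))+O(\delta^2),\qquad F_{12}=O(\delta),\qquad F_{13}=f[X_{11},z]X_{13}+O(\eps^{1/2}\delta).
\end{equation}
By (\ref{b11}), $Y=U^*g(Y)U+O(\delta^2)$. Let $y_1\le\dots\le y_k$ be the eigenvalues of $Y$. Since $g$ is increasing, the ordered eigenvalues of $U^*g(Y)U$ are the $g(y_i)$. Weyl's perturbation inequality therefore gives
\begin{equation}\label{weyl}
|g(y_i)-y_i|=O(\delta^2),\qquad i=1,\dots,k .
\end{equation}
Each $M(y_i)$ has spectrum in $K$, so the $y_i$ lie in a fixed compact subset of $J_0$.

The analytic function $\psi(y)=e_1^T(G(y)-G(\alpha))c$ vanishes at $\alpha$ and $\beta$, by Lemma \ref{const}(ii). By Lemma \ref{const}(i), the quotient $\psi(y)/(g(y)-y)$ extends continuously to $J_0$. Hence $\psi(Y)=O(\delta^2)$, and (\ref{b12}) becomes
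$$X_{12}=\eps a\,E\otimes U^*\psi(Y)T+O(\eps\delta^2)=O(\eps\delta^2).$$

Next let $N$ be the leading $k\times k$ block of $f[X_{11},z]$. By (\ref{b13}) and (\ref{exp}),
$$\Xi=ad\,U^*N\Xi\Sigma+O(\eps^{1/2}\delta).$$
We have $X_{11}\ge Q_{11}\ge t_0I$, and $f[t,z]$ increases with $t$. Lemma \ref{const}(iii) gives $adN\ge2I$. As $U$ and $\Sigma$ are unitary, $2\|\Xi\|\le\|\Xi\|+O(\eps^{1/2}\delta)$. Consequently
$$\delta\le\|X_{12}\|+\|\Xi\|=O(\eps^{1/2}\delta),$$
which forces $\delta=0$ when $\eps$ is small.

\emph{Step 5: identification of $X$.} Since $\delta=0$, we have $F_{12}=0$ and $F_{13}=0$, and then $X_{23}=0$ by (\ref{b23}). So $X$ and $F$ are block diagonal. By (\ref{weyl}), every $y_i$ equals $\alpha$ or $\beta$. Thus $Y=\alpha I+(\beta-\alpha)P$ for a projection $P$.

As $F_{23}=0$ and $\omega(X)\ge0$, (\ref{b33}) gives $\widehat F_{22}\le0$, that is, $f(M(Y'))\le f(M_0)$. Lemma \ref{rigid} shows that $X_{22}=M_0$. Then (\ref{b33}) reduces to $x^*\omega(X)x=0$, so $Xx=zx$ for all $x=(w,\pm w)$. Hence $X_{33}=zI$ and $X=X(P)$.
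\end{proof}

The right-hand side can be normalized to the identity. We state this for the positive definite form (\ref{signed}), whose residual for $m=1$ is $R(X)=Q+\sigma A^*X^{\sigma p}A-X$.

\begin{lemma}\label{ident}
Let $Q>0$. Choose $\tau>0$ with $\sigma(\tau Q-I)>0$ and a possibly rectangular $B$ with $B^*B=\sigma(\tau Q-I)$. Define the square matrix
$$\widehat A=\begin{pmatrix}\tau^{(1-\sigma p)/2}A&0\\B&0\end{pmatrix}.$$
For every $X>0$, the residual of $\tau X\oplus I$ in the equation $\widehat X-\sigma\widehat A^*\widehat X^{\sigma p}\widehat A=I$ is $\tau R(X)\oplus0$. The solutions of this equation are exactly the matrices $\tau X\oplus I$ with $X>0$ and $R(X)=0$.
\end{lemma}

\begin{proof}
The upper left block of the residual is $I+\sigma\tau A^*X^{\sigma p}A+\sigma B^*B-\tau X=\tau R(X)$, and the other blocks vanish. Since the second block column of $\widehat A$ is zero, every solution has the form $\tau X\oplus I$.
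\end{proof}

\section{Solutions of Eq.~(\ref{uni}) with two nonsingular terms}\label{s5}

Keep $U,T,S,\cH_2,\cH_3,A_{23},\Sigma$ and $M_0$ as in Section \ref{s4}, but now let $\cH_1=\mathbb{C}^k$. Put
$$B=\begin{pmatrix}a_0U&\eps\,e_1^T\otimes T&0\\0&\eps I&\eps A_{23}\\0&0&d\Sigma\end{pmatrix},\qquad
\begin{aligned}A_1&=\tfrac15B\,\big(3I\oplus4I\oplus3I\big),\\ A_2&=\tfrac15B\,\big(4I\oplus(-3I)\oplus4I\big).\end{aligned}$$
Both $A_1$ and $A_2$ are nonsingular. The matrix $\Phi(F)=A_1^*FA_1+A_2^*FA_2$ is obtained from $B^*FB$ by replacing the blocks $(1,2)$, $(2,1)$, $(2,3)$ and $(3,2)$ by zero. In this section let
$$X(P)=\big(\alpha_0I+(\beta_0-\alpha_0)P\big)\oplus M_0\oplus zI,\qquad X_0=X(0),$$
$$Q=X_0-\Phi(f(X_0))-\big(0\oplus\eps^2\kappa_0E\otimes S\oplus0\big).$$

\begin{theorem}\label{two}
There is $\eps_0>0$, independent of $k,l,U,T,S$, such that for $0<\eps\le\eps_0$ the matrix $Q$ is admissible and the solutions of $X=Q+\Phi(f(X))$ are exactly the matrices $X(P)$ with $P\in\cP(U,T,S)$.
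\end{theorem}

\begin{proof}
We have $Q=(b_0I\oplus M_0\oplus z_0I)+O(\eps)$, so $Q$ is admissible for small $\eps$. Assume also that $\eps^2<\gamma(\alpha)$. For a projection $P$,
$$Q+\Phi(f(X(P)))-X(P)=(\beta_0-\alpha_0)(U^*PU-P)\ \oplus\ \eps^2\kappa_0E\otimes(T^*PT-S)\ \oplus\ 0 .$$
Again it suffices to show that every solution $X$ has the form $X(P)$.

Put $F=f(X)$ and $\widehat F=F-f(X_0)$. The form of $\Phi$ gives $X_{12}=0$ and $X_{23}=0$. Hence $F_{12}=0$, $F_{23}=0$ and $F_{22}=f(X_{22})$. The third block column of $B$ has the same form as that of $A$ in Section \ref{s4}, so (\ref{b33}) holds. It gives $D:=f(M_0)-f(X_{22})\ge0$. The $(2,2)$ block of the equation is
$$X_{22}-M_0=-\eps^2D+\eps^2E\otimes\big(T^*\widehat F_{11}T-\kappa_0S\big).$$
Take the trace of its lower right $l\times l$ block and apply Lemma \ref{rigid}. This yields $\gamma(\alpha)\tr D\le\eps^2\tr D$, so $D=0$ and $X_{22}=M_0$.

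By (\ref{b33}), $Xx=zx$ for all $x\in\cH_3$. Thus $X=X_{11}\oplus M_0\oplus zI$, and the $(1,1)$ block of the equation is $X_{11}=U^*g_0(X_{11})U$. Since $g_0$ is increasing, comparison of ordered eigenvalues shows that each eigenvalue of $X_{11}$ is fixed by $g_0$. It is therefore $\alpha_0$ or $\beta_0$.
\end{proof}

\section{Universality and complexity}

\subsection{Universality}

Let $B_1,\dots,B_s$ be real symmetric $h\times h$ matrices, and let
\begin{equation}\label{quad}
V=\{[\xi]\in\mathbb{RP}^{h-1}:\ \xi^TB_j\xi=0,\ j=1,\dots,s\}.
\end{equation}
For a nonzero $\xi\in\mathbb{R}^h$ put $Z_\xi=2\xi\xi^T/\xi^T\xi-I$. The next lemma represents $V$ as a set $\cP(U,T,S)$. Its proof uses the elementary difference basis familiar from the theory of sparse rulers \cite{Le}.

\begin{lemma}\label{code}
There are an integer $L$ and real $U,T,S$ as in Section \ref{s4}, with $k=2Lh$ and $k,l=O(h^2(s+h^2))$, having the following properties. Let $\Lambda$ be the cyclic shift of order $2L$, and let $P_\xi=\frac12(I+\Lambda^L\otimes Z_\xi)$.
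\begin{enumerate}
\item[(i)] $\cP(U,T,S)=\{P_\xi:[\xi]\in V\}$.
\item[(ii)] For every nonzero real $\xi$, the matrix $P_\xi$ is a projection of rank $k/2$ that commutes with $U$, and $\|T^*P_\xi T-S\|\le\max_j|\xi^TB_j\xi|/\xi^T\xi$.
\item[(iii)] The coordinates of $\mathbb{C}^k$ and of $\mathbb{C}^l$ can be labelled even or odd so that $U$ reverses parity, $T$ and $S$ preserve it, and the size of each of the four classes is divisible by four.
\item[(iv)] If the $B_j$ are rational, then $U,T,S$ are rational and computable in polynomial time.
\end{enumerate}
\end{lemma}

\begin{proof}
A Hermitian $h\times h$ matrix $Z$ with $Z^2=I$ equals $Z_\xi$ for some $[\xi]\in V$ if and only if
$$Z_{\mu\nu}-Z_{\nu\mu}=0\quad(\mu<\nu),\qquad \tr Z=2-h,\qquad \tr(ZB_j)=-\tr B_j\quad(1\le j\le s).$$
Write these conditions as $\tr(ZW_j)=\eta_j$, $1\le j\le s'$. Here $s'=s+1+h(h-1)/2$, and the $W_j$ and $\eta_j$ are real.

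Let $N$ be the least positive even integer with $N(N-1)\ge2hs'$. Put $L=N^2$ and $U=\Lambda\otimes I_h$, and index the basis of $\mathbb{C}^{2L}$ by $0,\dots,2L-1$. The differences of elements of
$$\mathcal{I}=\{0,1,\dots,N-1\}\cup\{2N-1,3N-1,\dots,N^2-1\}$$
are exactly the integers of modulus less than $L$. They cover every residue modulo $2L$ except $L$. The interval $[N,L-1]$ contains at least $hs'$ even integers, none of which lies in $\mathcal{I}$. Choose distinct ones $i(j,\mu)$ for $j\le s'$ and $\mu\le h$.

Let $T_0$ have the columns $e_i\otimes e_\mu$ for $i\in\mathcal{I}$ and $\mu\le h$, together with
$$t_j=\sum_{\mu=1}^he_{i(j,\mu)}\otimes e_\mu,\qquad t_j'=\sum_{\mu=1}^he_{i(j,\mu)+L}\otimes W_je_\mu\qquad(1\le j\le s').$$
Give the coordinate $e_i\otimes e_\mu$ the parity of $i$. Each column is supported on coordinates of one parity and receives that parity; in particular $t_j$ and $t_j'$ are even. Append zero columns, labelled so that the number of columns of each parity is divisible by four. Let $S_0$ have the entry $\eta_j$ in the two positions indexed by the pair $t_j,t_j'$, and zeros elsewhere. Set
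$$T=T_0/\theta,\qquad S=(S_0+T_0^TT_0)/(2\theta^2),$$
where $\theta$ is the least positive integer exceeding the sum of the moduli of all entries of $T_0$ and $S_0$. Then $\|T\|,\|S\|\le1$, and (iii), (iv) and the size bounds hold.

For a projection $P$ and $\widehat Z=2P-I$,
\begin{equation}\label{TS}
T^*PT-S=(T_0^T\widehat ZT_0-S_0)/(2\theta^2).
\end{equation}
Let $P\in\cP(U,T,S)$. Since $\widehat Z$ commutes with $U$, it is block circulant. By (\ref{TS}), its blocks in the positions $\mathcal{I}\times\mathcal{I}$ vanish. Hence $\widehat Z=\Lambda^L\otimes Z$, where necessarily $Z=Z^*$ and $Z^2=I$.

For any $\widehat Z$ of this form, inspection of supports shows that the only possibly nonzero entries of $T_0^T\widehat ZT_0$ are
$$t_j^T\widehat Zt_j'=\tr(ZW_j)$$
and their conjugates in the transposed positions. This proves (i). For $Z=Z_\xi$, the matrix $T_0^T\widehat ZT_0-S_0$ is, up to a permutation, a direct sum of a zero matrix and antidiagonal $2\times2$ blocks with entries $2\xi^TB_j\xi/\xi^T\xi$. Together with $\tr\Lambda^L=0$, this proves (ii).
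\end{proof}

A real projective algebraic set is the common zero set, possibly empty, of finitely many real homogeneous polynomials in a real projective space.

\begin{theorem}\label{univ}
Let $\sigma\in\{1,-1\}$, let $p>1$ be real, and let $V$ be a real projective algebraic set. Each of the classes (I) and (II) contains an equation with real coefficients whose set of all Hermitian positive definite solutions is biregularly isomorphic, and in particular homeomorphic, to $V$. All its solutions are real and have the same eigenvalues, counted with multiplicity.
\end{theorem}

\begin{proof}
Replace each defining polynomial by its products with all monomials of a suitable degree. We may then assume that all of them have the same degree $2e$ with $e\ge1$. The Veronese map of degree $e$ is an isomorphism onto its image, this image is defined by quadrics, and the polynomials become quadratic forms in the new coordinates. So we may assume that $V$ has the form (\ref{quad}).

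Take $U,T,S$ from Lemma \ref{code}, apply Theorem \ref{one} or Theorem \ref{two}, and return to the form (\ref{signed}). For class (I) apply Lemma \ref{ident} as well, with a real $B$. The solution set is then the image of $\{\xi\xi^T/\xi^T\xi:[\xi]\in V\}$ under an injective real affine map. The map $[\xi]\mapsto\xi\xi^T/\xi^T\xi$ is the standard biregular embedding of real projective space; its inverse takes a matrix to the span of any nonzero column. Finally, the eigenvalues of $X(P_\xi)$ depend only on the rank of $P_\xi$, which is $k/2$.
\end{proof}

\begin{rem}
Every finite number of solutions occurs. Distinct Hermitian matrices with equal traces are incomparable. So if $V$ has more than one point, the equation has neither a largest nor a smallest solution, in contrast with Theorem \ref{nonsing}. Setting the other coefficients equal to zero extends the result for class (I) to Eq.~(\ref{main}) with any exponents such that $\max_ip_i>1$.
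\end{rem}

\subsection{Complexity}

In the decision problems below the exponents are fixed. The input matrices have rational real and imaginary parts, written in binary. We use the following result of Schaefer.

\begin{lemma}\label{ball}
\cite[Lemma 3.9]{Sch}. It is $\ER$-complete to decide whether a finite family of integer polynomials of degree at most two has a common real zero in the unit ball.
\end{lemma}

\begin{theorem}\label{hard}
Let $\sigma\in\{1,-1\}$ and let $p>1$ be rational. In each of the classes (I) and (II), it is $\ER$-complete to decide whether Eq.~(\ref{signed}) has a positive definite solution. This remains true for real rational input.
\end{theorem}

\begin{proof}
Let $n_0$ be the denominator of $p$. Introduce unknown complex matrices $Y,Z,Z'$ with $Z=YY^*$ and $ZZ'=I$. Replace $X$, $X^p$ and $X^{-p}$ by $Z^{n_0}$, $Z^{n_0p}$ and $(Z')^{n_0p}$. This expresses solvability by a real polynomial system of fixed degree and polynomial size, so the problem lies in $\ER$.

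For hardness, take an instance of Lemma \ref{ball} in variables $x$. Homogenize its polynomials to degree two with a new variable $x_0$. With a further variable $w$, add the form $x_0^2-x^Tx-w^2$. Every nonzero real zero of this form has $x_0\ne0$. So the resulting set (\ref{quad}) is nonempty exactly when the instance has a zero in the ball. Lemma \ref{code} and Theorem \ref{one} or \ref{two}, with a fixed rational $\eps$, give a real equation that is solvable exactly in that case. It remains to make its coefficients rational.

Consider first the construction of Section \ref{s4}. Let $\Theta_k$ and $\Theta_l$ be the diagonal matrices with entry $1$ at even coordinates and $a$ at odd coordinates. By Lemma \ref{code}(iii), the nonzero entries of $\Theta_k^{-1}aU\Theta_k$ are $1$ and $a^2$. Moreover $\Theta_k^{-1}T\Theta_l=T$ and $\Theta_l^{-1}S\Theta_l=S$. Put
$$\Delta=(\Delta_0\otimes\Theta_k)\oplus\Delta_2\oplus(\Delta_2\oplus d\Delta_2),\qquad \Delta_2=\Delta_0\otimes\Theta_l .$$
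The last diagonal block of $\Delta^{-1}A\Delta$ is $\begin{pmatrix}0&d^2I\\I&0\end{pmatrix}$. Lemma \ref{const}(iv) now shows that $\Delta^{-1}A\Delta$, $\Delta^{-1}X_0\Delta$ and $\Delta^{-1}f(X_0)\Delta$ are rational. Since $\Delta^2$ is rational, so is $\Delta^{-1}A^T\Delta=\Delta^{-2}(\Delta^{-1}A\Delta)^T\Delta^2$, and hence so is $\Delta^{-1}Q\Delta$.

For the construction of Section \ref{s5}, use $a_0$ in place of $a$ and take $\Theta_k$ as the first block of $\Delta$. The same computation shows that $\Delta^{-1}A_i\Delta$ and $\Delta^{-1}Q\Delta$ are rational.

In both cases the diagonal entries of $\Delta$ belong to a fixed finite set, have rational squares, and can be divided into groups of four equal entries. Every positive rational $\rho$ is a sum of four rational squares. Multiplication by the corresponding quaternion is a rational $4\times4$ matrix $\Omega_\rho$ with $\Omega_\rho^T\Omega_\rho=\rho I$. Assembling such blocks gives a rational $\Omega$ with $\Omega^T\Omega=\Delta^2$. The matrix $\Omega\Delta^{-1}$ is orthogonal. Conjugation by it preserves solvability and sends each coefficient $C$ to the rational matrix $\Omega(\Delta^{-1}C\Delta)\Omega^{-1}$. All these matrices are computable in polynomial time. This settles class (II).

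For class (I) we must also apply Lemma \ref{ident} rationally. In the form (\ref{signed}), the spectrum of $Q$ lies in a fixed compact subset of $(0,\infty)$. So $\tau$ can be a fixed integer power of $2^{2n_0}$, and then $\tau^{(1-\sigma p)/2}$ is rational. Symmetric Gaussian elimination writes
$$\sigma(\tau Q-I)=\sum_i\rho_iu_iu_i^T$$
with positive rationals $\rho_i$ and rational vectors $u_i$, in polynomial time. For positive integers $x,y$, the number $x/y=xy/y^2$ is a sum of $O(1+\log xy)$ rational squares. Indeed, expand $xy$ in binary and note that each power of two is a square or twice a square. This yields a rational $B$ of polynomial size with $B^TB=\sigma(\tau Q-I)$, and completes the reduction.
\end{proof}

\begin{theorem}\label{dich}
Fix positive rational numbers $p_1,\dots,p_m$. The existence of a positive definite solution of Eq.~(\ref{main}) is decidable in polynomial time if $\max_ip_i\le1$, and is $\ER$-complete if $\max_ip_i>1$.
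\end{theorem}

\begin{proof}
In the first case, Theorem \ref{tame} requires only the solution of a rational linear system of order $n^2$ and a test of positive definiteness. In the second case, membership in $\ER$ follows as above with a common denominator $n_0$. Hardness follows from class (I) with $\sigma=1$, by keeping one term with $p_i>1$ and setting the other coefficients equal to zero.
\end{proof}

\section{Perturbation bounds and backward error}

For $0<p_i<1$, the estimates in \cite{JG,Li} are linear in the perturbation or in the residual when these are small. For $p>1$ no H\"older exponent is valid in all dimensions, even when the solution is unique. Let $R(\widetilde X)=I+\sigma A^*\widetilde X^{\sigma p}A-\widetilde X$.

\begin{theorem}\label{pert}
Let $\sigma\in\{1,-1\}$ and let $p>1$ be real. There is a constant $C$ such that, for every integer $j\ge1$, each of the following statements holds for some real $A$ of order at most $Cj^4$ with $\|A\|\le C$.
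\begin{enumerate}
\item[(i)] The equation $X-\sigma A^*X^{\sigma p}A=I$ has exactly one solution $X$. There are matrices $\widetilde X_t>0$, $0<t\le1/2$, which tend to $X$ as $t\to0$ and satisfy
$$\|\widetilde X_t-X\|\ge t/C,\qquad \|R(\widetilde X_t)\|\le C\,t^{2^j}.$$
\item[(ii)] The equation has no solution, but there is $\widetilde X$ with $C^{-1}I\le\widetilde X\le CI$ and $\|R(\widetilde X)\|\le C\,2^{-2^j}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) In the variables $\xi_0,\dots,\xi_j$ take the quadratic forms
$$\xi_0\xi_{i+1}-\xi_i^2\quad(1\le i<j),\qquad \xi_j^2 .$$
Their only common real projective zero is $[1:0:\dots:0]$. At $\xi(t)=(1,t,t^2,t^4,\dots,t^{2^{j-1}})^T$ they all vanish except the last, whose value is $t^{2^j}$.

Apply Lemma \ref{code}, Theorem \ref{one} and Lemma \ref{ident}, with fixed $\eps$ and $\tau$ and a real square $B$. The resulting coefficient has order $O(j^4)$ and bounded norm. Put $\widetilde X_t=\tau\sigma X(P_{\xi(t)})\oplus I$. Then $X=\widetilde X_0$ is the only solution. The residual bound follows from (\ref{res}), Lemma \ref{code}(ii) and Lemma \ref{ident}. Moreover,
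$$\|\widetilde X_t-X\|=\tau(\beta-\alpha)\sin\angle\big(\xi(t),\xi(0)\big)\ge\tau(\beta-\alpha)\,t/2 .$$

(ii) Add the form $\xi_0(\xi_0-2\xi_1)$. There is now no common real projective zero, but the new form vanishes at $\xi(1/2)$. Repeat the construction and take $\widetilde X=\widetilde X_{1/2}$. Its eigenvalues belong to a fixed finite set of positive numbers.
\end{proof}

\begin{rem}
In (i), $\widetilde X_t$ is an exact solution of the equation with right-hand side $I+\Delta Q$, where $\Delta Q=-R(\widetilde X_t)$. So an estimate $\|\widetilde X-X\|=O(\|\Delta Q\|^{\vartheta})$ for the nearby solutions of the perturbed equations requires $\vartheta\le2^{-j}$. By (ii), a residual that is doubly exponentially small in $n^{1/4}$ does not imply that a solution exists.
\end{rem}

\section{Examples}

Both examples take $\sigma=1$ and $p=2$, and all computations are exact.

\begin{example}
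The convex criterion of Theorem \ref{nonsing} fails for a singular coefficient already in order two. Let
$$A=\begin{pmatrix}1/2&0\\0&0\end{pmatrix},\qquad Q=\begin{pmatrix}1/2&2\\2&9\end{pmatrix}.$$
For $W=\diag(2,17)^2$ we have
$$W^{1/2}-A^*WA-Q=\begin{pmatrix}1/2&-2\\-2&8\end{pmatrix}\ge0,$$
so $\mathcal{W}$ is nonempty. A solution would agree with $Q$ except in its leading entry $y$, and would satisfy $y=1/2+(y^2+4)/4$. This equation has no real root.
\end{example}

\begin{example}
In Lemma \ref{const} one may take $q=r=1$, $\alpha=3$, $\beta=6$ and $z=72$. Then
$$\Gamma=\begin{pmatrix}27&3\\3&0\end{pmatrix},\quad a=\frac13,\quad b=\frac{17}{9},\quad c=\begin{pmatrix}-1/9\\1\end{pmatrix},\quad\kappa=-\frac13,\quad d=\frac1{12}.$$
Let $w_1,\dots,w_k>0$ have sum at most one, and let $0\le w\le1$. Take a diagonal unitary $U$ with distinct entries, $l=1$, $T=(\sqrt{w_1},\dots,\sqrt{w_k})^T$ and $S=w$. The projections that commute with $U$ are the diagonal ones. For small $\eps$, Theorem \ref{one} therefore gives an equation $X-A^*X^2A=Q$ of order $2k+6$ whose solutions correspond bijectively to the subsets $\mathcal{S}\subset\{1,\dots,k\}$ with $\sum_{i\in\mathcal{S}}w_i=w$.
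\end{example}

\begin{thebibliography}{00}

\bibitem{Bh}
R. Bhatia, Matrix Analysis, Springer, New York, 1997.

\bibitem{DL}
X.F. Duan, A.P. Liao, On the existence of Hermitian positive definite solutions of the matrix equation $X^s+A^*X^{-t}A=Q$, Linear Algebra Appl. 429 (2008) 673--687.

\bibitem{DLT}
X.F. Duan, A.P. Liao, B. Tang, On the nonlinear matrix equation $X-\sum_{i=1}^mA_i^*X^{\delta_i}A_i=Q$, Linear Algebra Appl. 429 (2008) 110--121.

\bibitem{ER}
S.M. El-Sayed, A.C.M. Ran, On an iteration method for solving a class of nonlinear matrix equations, SIAM J. Matrix Anal. Appl. 23 (2001) 632--645.

\bibitem{ERR}
J.C. Engwerda, A.C.M. Ran, A.L. Rijkeboer, Necessary and sufficient conditions for the existence of a positive definite solution of the matrix equation $X+A^*X^{-1}A=Q$, Linear Algebra Appl. 186 (1993) 255--275.

\bibitem{Guo}
X.X. Guo, On Hermitian positive definite solution of nonlinear matrix equation $X+A^*X^{-2}A=Q$, J. Comput. Math. 23 (2005) 513--526.

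\bibitem{Has}
V.I. Hasanov, Positive definite solutions of the matrix equations $X\pm A^*X^{-q}A=Q$, Linear Algebra Appl. 404 (2005) 166--182.

\bibitem{IE}
I.G. Ivanov, S.M. El-Sayed, Properties of positive definite solutions of the equation $X+A^*X^{-2}A=I$, Linear Algebra Appl. 279 (1998) 303--316.

\bibitem{JG}
G. Jia, D. Gao, Perturbation estimates for the nonlinear matrix equation $X-A^*X^qA=Q$ $(0<q<1)$, J. Appl. Math. Comput. 35 (2011) 295--304.

\bibitem{Le}
J. Leech, On the representation of $1,2,\dots,n$ by differences, J. London Math. Soc. 31 (1956) 160--169.

\bibitem{Li}
J. Li, Perturbation analysis of the matrix equation $X-\sum_{i=1}^mA_i^*X^{p_i}A_i=Q$, arXiv:1208.3518, 2012.

\bibitem{Lim}
Y. Lim, Solving the nonlinear matrix equation $X=Q+\sum_{i=1}^mM_iX^{\delta_i}M_i^*$ via a contraction principle, Linear Algebra Appl. 430 (2009) 1380--1383.

\bibitem{Mn}
N.E. Mn\"ev, The universality theorems on the classification problem of configuration varieties and convex polytopes varieties, in: Topology and Geometry, Rohlin Seminar, Lecture Notes in Math. 1346, Springer, Berlin, 1988, 527--543.

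\bibitem{PBH}
S. Pakhira, S. Bose, S.M. Hossein, Solutions of a class of nonlinear matrix equations, arXiv:1907.08408, 2019.

\bibitem{RR}
A.C.M. Ran, M.C.B. Reurings, On the nonlinear matrix equation $X+A^*\mathcal{F}(X)A=Q$: solutions and perturbation theory, Linear Algebra Appl. 346 (2002) 15--26.

\bibitem{Sch}
M. Schaefer, Realizability of graphs and linkages, in: J. Pach (Ed.), Thirty Essays on Geometric Graph Theory, Springer, New York, 2013, 461--482.

\bibitem{SS}
M. Schaefer, D. \v{S}tefankovi\v{c}, Fixed points, Nash equilibria, and the existential theory of the reals, Theory Comput. Syst. 60 (2017) 172--193.

\bibitem{TVX}
L. Tun\c{c}el, S.A. Vavasis, J. Xu, Computational complexity of decomposing a symmetric matrix as a sum of positive semidefinite and diagonal matrices, arXiv:2209.05678, 2022.

\bibitem{Zh}
Y.H. Zhang, On Hermitian positive definite solutions of matrix equation $X+A^*X^{-2}A=I$, Linear Algebra Appl. 372 (2003) 295--304.

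\end{thebibliography}
\end{document}
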